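# How Large Must a PINN Be to Solve Burgers' PDE Near Finite-Time Blow-Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics Informed Neural Networks (PINNs) have been tested on exact solutions of the inviscid Burgers' PDE by fixing a net and moving the time window toward the blow-up. We ask how close to the blow-up a tanh net of a given size can get. Let $\eta$ be the time left before the singularity. On both benchmarks of Kumar and Mukherjee, with weights polynomial in $1/\eta$, we prove that $\Theta(\log\log(1/\eta))$ neurons are necessary and sufficient for small PINN risk. The lower bound holds for every feedforward architecture and tolerates far larger weights. At any fixed depth, the width must instead be at least a power of $\log(1/\eta)$. For a net of fixed size in one space dimension, the global minimum of the risk is $(2+o(1))/\eta$, which is the risk of the zero function. The minimizers then have relative error at least $1-o(1)$, although accurate nets of fixed size exist. The lower bounds combine a pruning of saturated neurons with an inequality of Beurling.

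## 1 Introduction

A PINN [1] approximates the solution of a PDE by a neural net trained on the residuals of the equation and of its side conditions. Much of the theory asks whether small residuals force a small error [2, 3]. Such estimates are useful only if the chosen net can make the residuals small. For a fixed smooth solution, a large enough net can do so.

Finite-time blow-up makes the required size a real question. If a solution becomes unbounded as $t\uparrow T_*$, it is smooth on every window that ends at $T_*-\eta$. However, it passes through about $\log(1/\eta)$ time scales on that window, and the net must be right on all of them. The question is of practical interest because PINNs are used in the search for singularities of fluid equations [4].

Kumar and Mukherjee [5] proposed a controlled test with two explicit blow-up solutions of Burgers' PDE. They bound the error in terms of the residuals, and compare the bound with the measured error while the net stays fixed and $\eta$ decreases. That design prompts a question which they do not consider: *how close to the blow-up can a net of a given size get, and what does its risk prefer beyond that point?* We answer the first part up to a constant factor in the size. We answer the second part for nets of fixed or very slowly growing size.

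**Notation.** The spatial dimension is $d$. We assume $0<\eta\le1/4$ and write $\Lambda=\log(1/\eta)$. Lebesgue measure is $|E|$, and the logarithmic measure of $E\subset(0,\infty)$ is $\mu(E)=\int_E ds/s$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 Informal Summary of Our Results

We first recall the setting. The equation is $\partial_tu+(u\cdot\nabla)u=0$, and the two benchmarks of [5] are

$$
\begin{aligned}
d=1:&\quad D=[-1,1],\quad T_*=1,\quad &&u=\frac{x}{t-1},\\
d=2:&\quad D=[0,1]^2,\quad T_*=\tfrac1{\sqrt2},\quad &&u=\frac{(x_1+x_2-2x_1t,\ x_1-x_2-2x_2t)}{1-2t^2}.
\end{aligned}
$$

The time window is $I=[-\eta,T_*-\eta]$, and $\Omega=D\times I$. The parameter $\delta$ of [5] is $T_*-\eta$. We use the population risk of [5] with Lebesgue measures, and the squared error:

$$
\begin{aligned}
\mathcal R(u_\theta)&=\|\partial_tu_\theta+(u_\theta\cdot\nabla)u_\theta\|^2_{L^2(\Omega)}+\|(u_\theta-u)(\cdot,-\eta)\|^2_{L^2(D)}+\|(u_\theta-u)\cdot n\|^2_{L^2(\partial D\times I)},\\
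\mathcal E(u_\theta)&=\|u_\theta-u\|^2_{L^2(\Omega)}.
\end{aligned}
$$

Here $n$ is the unit normal. For the zero function, both quantities have order $1/\eta$.

The activation is not specified in [5]. We take tanh, the usual choice for PINNs. For $N\ge1$ and $B\ge16$, let $\mathcal N(N,B)$ be the class of functions of an input $\xi$ whose coordinates have the form $z_{N+1}$, where

$$
z_i=b_i+a_i\cdot\xi+\sum_{j<i}w_{ij}\tanh z_j\qquad(1\le i\le N+1).\tag{1}
$$

The $N$ neurons are shared by the output coordinates, and all parameters have absolute value at most $B$. This class contains every feedforward architecture with at most $N$ neurons, including those with skip connections. A net has *depth* $L$ and *width* $W$ if its neurons form $L$ layers of at most $W$ neurons, each fed only by the input and earlier layers. Since the outputs are $O(NB)$ on $\Omega$, a small net needs weights of order $1/(N\eta)$ just to reach the amplitude of $u$. Weights polynomial in $1/\eta$ are therefore the natural regime.

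In that regime, for any fixed $\gamma\in(0,1)$, our results give the following picture as $\eta\to0$.

| Number of neurons | Smallest possible risk |
|---|---|
| $N\ge C\log\log(1/\eta)$ | at most $\eta$ |
| $N\le(1-\gamma)\log_3\log(1/\eta)$ | $\eta^{-1+o(1)}$ |
| $N$ fixed, $d=1$ | $(2+o(1))/\eta$, as for the zero function |

The first row requires depth. At fixed depth, exponentially more neurons are needed.

## 3 Related Works

Known expression rates for singular functions are mostly upper bounds. Telgarsky [6] approximates reciprocals by ReLU nets of polylogarithmic size, treating the dyadic scales one at a time. Exponential rates for point singularities appear in [7, 8], and rates for tanh nets in [9]. Rational activations are compared with standard ones in [10, 11], as the accuracy improves on a fixed domain. We know of no earlier lower bound on the size of deep tanh nets that is sharp in the distance to a singularity.

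Nets of fixed size approximate polynomials arbitrarily well when their weights may grow [9, 12], and divergent weights occur in neural PDE solvers [13]. A lower bound must therefore allow for large weights and large cancellations.

PINN training is known to stall at trivial or inaccurate solutions, and this is usually attributed to optimization [14, 15]. The residual risk itself can also favour a wrong answer when there is no classical solution [16, 17]. In our collapse theorem a smooth solution of zero risk exists, and the failure occurs at the global minimum over the nets.

We borrow several tools:

- The analytic input is an inequality from Beurling's thesis [18], in the form stated by Rippon and Stallard [19].
- Our construction uses Goldschmidt's division scheme [20] and the finite-difference multiplication of [9]. Its shallow variant uses the trapezoidal rule [21].
- Shrinking a range doubly exponentially by composition is familiar from rational approximation [22].
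- The use of straight lines in the collapse proof follows the idea of the kinetic formulation of conservation laws [23].

### 3.1 Why Counting Arguments Do Not Give These Bounds

The usual tools for deep nets with smooth activations count parameters or oscillations, as in the VC bounds of [24]. They apply to arctan as well as to tanh. But

$$h^{-1}\big(\tfrac\pi2-\arctan(s/h)\big)\longrightarrow 1/s\quad\text{in }C^1[\eta,2]\text{ as }h\to0,$$

and four more neurons perform a multiplication, as in (5) below. Thus five arctan neurons, with polynomial weights, make the risk of the first benchmark as small as desired at every $\eta$. Our lower bounds must use a property of tanh, and the property we use is that it saturates exponentially fast.

## 4 Results

We first bound the number of scales on which a net can follow a power law. We then apply the bound to the benchmarks and match it by a construction. Finally we describe the minimizers for nets of fixed size.

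### 4.1 The Number of Scales That a Net Can Follow

**Theorem 4.1.** *Let $f\in\mathcal N(N,B)$ have scalar input and output. Put $M=(N+2)B$ and $\ell=2\log(8N\log M)$. For $\beta>0$ and $K\ge1$, let*

$$\mathcal T=\{s\in(0,1]:K^{-1}s^{-\beta}\le|f(s)|\le Ks^{-\beta}\}.$$

*Then*

$$\mu(\mathcal T)\le\Delta+P\big(2\ell+\beta^{-1}\log(5K^2)\big)\tag{2}$$

*holds with each of the following choices:*

*(i) $P=3^N$ and $\Delta=0$;*

*(ii) if $f$ has depth $L$ and width $W$, any $\Delta\in(0,\log M]$ and $P=(7WL\log M/\Delta)^{2^L-1}$.*

The proof is in Appendix A.2. The theorem asks only for accuracy up to a constant factor, and it depends on the weights through $\log\log B$ in case (i). It makes no reference to Burgers' PDE, so it applies to any solution that blows up at a power rate along a line.

### 4.2 The Size Needed for the Burgers' Benchmarks

**Theorem 4.2.** *The following hold for both benchmarks.*

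*(a) Every $u_\theta\in\mathcal N(N,B)$ satisfies*

$$\min\{\mathcal R(u_\theta),\mathcal E(u_\theta)\}\ge\frac c\eta\,(N\log B)^{-C3^N}-C.$$

*(b) Fix $a\ge1$ and $L\ge1$, and let $\eta$ be small enough. If a net of depth $L$, width $W$ and weights at most $\eta^{-a}$ has $\min\{\mathcal R,\mathcal E\}\le\eta^{-1/2}$, then*

$$W\ge c_{a,L}\,(\Lambda/\log\Lambda)^{1/(2^L-1)}.$$

The proof is in Appendix A.3. It uses only the boundary term of $\mathcal R$, so changing the treatment of the PDE residual does not avoid the bound.

**Theorem 4.3.** *Let $0<\varepsilon\le1/2$ and $\omega=\eta\varepsilon$. For both benchmarks there are nets without skip connections, with weights at most $\omega^{-C}$, such that $\|u_\theta-u\|_{C^1(\Omega)}\le\varepsilon$ and $\mathcal R(u_\theta)\le\varepsilon$. They can be chosen with*

*(a) width $12$ and depth at most $C\log\log(1/\omega)$, or*

*(b) depth $3$ and width at most $C\log^2(1/\omega)$.*

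The proof is in Appendix A.4. Taking $\varepsilon=\eta$ and comparing with Theorem 4.2 gives the main result.

**Corollary 4.4.** *Fix a tolerance $\varepsilon>0$ and a sufficiently large exponent $a$. Let $N_*(\eta)$ be the least $N$ for which some net in $\mathcal N(N,\eta^{-a})$ has risk at most $\varepsilon$. For both benchmarks, as $\eta\to0$,*

$$(1-o(1))\log_3\log(1/\eta)\le N_*(\eta)\le C\log\log(1/\eta).$$

*The order $\log\log(1/\eta)$ is unchanged if weights up to $\exp\exp(\Lambda^{1-\gamma})$ are allowed, for any fixed $\gamma\in(0,1)$.*

At any fixed depth $L\ge3$, the necessary width lies between two positive powers of $\log(1/\eta)$. The benchmarks thus separate bounded from unbounded depth exponentially.

### 4.3 Collapse of the Risk Minimizers in (1+1) Dimensions

Near the blow-up the natural variables are $U(x,\sigma)=\eta\,u_\theta(x,1-\eta\sigma)$ with $\sigma\ge1$. In these variables the true solution is $-x/\sigma$.

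**Theorem 4.5.** *Let $d=1$ and $\eta\to0$, possibly along a sequence.*

*(a) Let $N$ and $B$ depend on $\eta$, with $9^{3^N}\log\log B=o(\Lambda)$. Then*

$$\eta\min_{\mathcal N(N,B)}\mathcal R\longrightarrow2.$$

*Moreover, any nets $u_\theta\in\mathcal N(N,B)$ with $\mathcal R(u_\theta)=O(1/\eta)$ satisfy $U(\cdot,\sigma)\to0$ in measure for each $\sigma\ge1$, and*

$$\liminf\frac{\|u_\theta-u\|_{L^2(\Omega)}}{\|u\|_{L^2(\Omega)}}\ge1.$$

*(b) For each $\gamma\in(0,1)$ there is a fixed $N$ such that, for all small $\eta$, some net in $\mathcal N(N,\eta^{-C})$ has relative $L^2$ error at most $\gamma$. These nets have $\eta\mathcal R\to\infty$.*

The proof is in Appendix A.5. The hypothesis of (a) holds for fixed $N$ and $B\le\exp(\eta^{-o(1)})$. With polynomial weights it holds for $N\le\log_3\log\log(1/\eta)-1$.

Together, the two parts show that the risk eventually ranks nets of fixed size in the wrong order. It prefers the zero function to a net with one percent error.

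## 5 Conclusion

A deep tanh net can approach the blow-up doubly exponentially closely in its number of neurons, and no closer, even with very large weights. These are asymptotic statements about population risks, and we report no experiments. Our lower bounds give no restriction at the sizes used in [5], where $\eta=0.002$ is reached with at least $180$ neurons. The construction suggests that expressivity is not the main obstacle in that range.

Three questions remain open. Firstly, we have not found the leading constant in Corollary 4.4, or the best exponent at each fixed depth. Secondly, we have not shown that the dependence on $\varepsilon$ in Theorem 4.3(a) is optimal at fixed $\eta$. Lastly, we do not know whether the collapse in Theorem 4.5 persists up to $c\log\log(1/\eta)$ neurons.

## Appendix A. Proofs for the Main Theorems

### A.1 Useful Lemmas

Let $f$, $M$ and $\ell$ be as in Theorem 4.1. Write $\mathbb D_r$ for the closed complex disc of radius $r$ about $0$.

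We use the following inequality ([18, p. 96]; see [19, (2.2)]). Let $g$ be holomorphic near $\mathbb D_R$, let $0<r<R$, and suppose $0<A<\max_{\mathbb D_r}|g|$. If $E$ is the set of $s\in(r,R)$ with $\min_{|\zeta|=s}|g(\zeta)|\le A$, then

$$\log\frac{\max_{\mathbb D_R}|g|}{A}>\frac12\,e^{\mu(E)/2}\log\frac{\max_{\mathbb D_r}|g|}{A}.\tag{3}$$

**Lemma A.1.** *Let $g$ be holomorphic near $\mathbb D_R$, with $|g|\le M$ on $\mathbb D_R$. If $A\ge1$ and $\mu\{s\in(r,R):|g(s)|\le A\}\ge\ell$, then $|g|\le2A$ on $\mathbb D_r$.*

*Proof.* We may assume $\max_{\mathbb D_r}|g|>A$. The left side of (3) is at most $\log M$, and $\frac12e^{\ell/2}=4N\log M$. Hence $\max_{\mathbb D_r}|g|\le e^{1/4}A$. ∎

The next lemma is the core of the paper. It divides the scales into a few classes, on each of which the net cannot grow much as $s$ decreases.

**Lemma A.2.** *Let $(P,\Delta)$ be either choice in Theorem 4.1. There are at most $P$ disjoint Borel sets $G\subset(0,1]$ which cover $(0,1]$ up to a set of logarithmic measure at most $\Delta+P\ell$. Each of them has the following property for all $A\ge1$ and $r>0$:*

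$$\mu\{s\in G:s>r,\ |f(s)|\le A\}\ge\ell\quad\Longrightarrow\quad|f|\le5A\ \text{ on }G\cap(0,r].\tag{4}$$

*Proof.* Put $Z=N\log M$. For a pattern $\alpha\in\{-1,0,1\}^k$, prune the net by replacing the output of neuron $j\le k$ with the constant $\alpha_j$ whenever $\alpha_j\ne0$. Write $z_j^\alpha$ for the resulting pre-activations.

A *cell of level $k$* is a triple $(G,\alpha,R)$, with $G\subset(0,R]\subset(0,1]$, such that for every $j\le k$:

- if $\alpha_j=0$, then $z_j^\alpha$ is holomorphic near $\mathbb D_R$ and $|\operatorname{Im}z_j^\alpha|\le\pi/4$ on $\mathbb D_R$;
- if $\alpha_j\ne0$, then $\alpha_jz_j^\alpha(s)\ge Z$ for all $s\in G$.

We have $|\tanh z|\le1$ when $|\operatorname{Im}z|\le\pi/4$. So in a cell of level $k$, any pre-activation that depends only on the input and the first $k$ neurons is holomorphic near $\mathbb D_R$ and bounded there by $M$. We start from the cell of level $0$ with $G=(0,1]$ and $R=1$.

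*Step 1: adding one neuron.* Take a cell of level $k<N$ and let $g=z_{k+1}^\alpha$. Choose $Z'\in\{Z,Z+1\}$ with $\big||g(0)|-Z'\big|\ge\frac12$, and put

$$E=\{s\in(0,R]:|g(s)|\le Z'\}.$$

If $\mu(E)\le\ell$, set $R'=0$. Otherwise choose $r$ with $\mu(E\cap(r,R])=\ell$, and set $R'=r/(6Z')$. In the latter case Lemma A.1 gives $|g|\le2Z'$ on $\mathbb D_r$. The Schwarz lemma then gives

$$|g(\zeta)-g(0)|\le4Z'|\zeta|/r\le\tfrac23<\tfrac\pi4\qquad(\zeta\in\mathbb D_{R'}).$$

Since $g(0)$ is real, $|\operatorname{Im}g|\le\pi/4$ on $\mathbb D_{R'}$.

Discard $E\cap(R',R]$. Its logarithmic measure is at most $\ell+\log(6Z')\le2\ell$. The rest of $G$ splits into at most three cells of level $k+1$. These are the parts where $g>Z'$ and where $g<-Z'$, with radius $R$, and the part in $E\cap(0,R']$, with radius $R'$.

After $N$ steps there are at most $3^N$ cells. The discarded measure is at most $2\ell(1+3+\dots+3^{N-1})\le3^N\ell$. This gives the count for choice (i).

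*Step 2: adding a whole layer.* For choice (ii), put $Q=7WL\log M/\Delta$ and $P_k=Q^{2^k-1}$. Suppose that the first $k$ layers have produced at most $P_k$ cells, and let $\lambda=\Delta/(LP_k)$.

In each cell, discard $G\cap(Re^{-\lambda},R]$. For each neuron $i$ of the next layer, define $g_i,Z_i',E_i,R_i'$ as in Step 1, and discard $E_i\cap(R_i',R]$. Label each remaining $s$ by $\alpha_i=\pm1$ if $\pm g_i(s)>Z_i'$, and by $\alpha_i=0$ otherwise. Points with the same labels form a cell. Its radius is the minimum of $R$ and of those $R_i'$ with $\alpha_i=0$.

By Jensen's formula and the choice of $Z_i'$, each function $g_i\mp Z_i'$ has at most

$$\lambda^{-1}\log\big(2(M+Z+1)\big)\le3\lambda^{-1}\log M$$

zeros in $\mathbb D_{Re^{-\lambda}}$. Discard the real zeros. The labels are constant between them, so each cell has at most $1+6W\lambda^{-1}\log M\le QP_k$ children. The new number of cells is at most $QP_k^2=P_{k+1}$.

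After $L$ layers there are at most $P=P_L$ cells. The discarded measure is at most $\Delta+2\ell WLP_{L-1}\le\Delta+P\ell$.

*Step 3: the pruning error.* Fix a final cell and a point $s\in G$. Let $e_k$ be the sum, over the first $k$ neurons, of the absolute differences between the original and pruned outputs at $s$. The function tanh is $1$-Lipschitz, and $1-\tanh z\le2e^{-2Z}$ for $z\ge Z$. Hence

$$e_{k+1}\le(1+B)e_k+2e^{-2Z},\qquad e_0=0.$$

The pruned output $F=z_{N+1}^\alpha$ therefore satisfies

$$|f(s)-F(s)|\le Be_N\le2(1+B)^Ne^{-2Z}\le1.$$

Under the hypothesis of (4), we have $|F|\le2A$ on a subset of $(r,R]$ of logarithmic measure at least $\ell$. Lemma A.1 gives $|F|\le4A$ on $\mathbb D_r$. Thus $|f|\le5A$ on $G\cap(0,r]$. ∎

### A.2 Proof of Theorem 4.1

Let $G$ be a set from Lemma A.2 with $\mu(G\cap\mathcal T)>\ell$. Choose $r$ with $\mu(G\cap\mathcal T\cap(r,1])=\ell$, and apply (4) with $A=Kr^{-\beta}$. Every $s\in G\cap\mathcal T$ with $s\le r$ then satisfies

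$$K^{-1}s^{-\beta}\le5Kr^{-\beta},\qquad\text{that is,}\qquad s\ge r(5K^2)^{-1/\beta}.$$

Hence $\mu(G\cap\mathcal T)\le\ell+\beta^{-1}\log(5K^2)$ for every $G$. Summing over $G$ and adding the uncovered set gives (2). ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.4

Put $s=T_*-t$, and let $u_1$ denote the first component of $u$. For $0<s\le\frac12$ we have

$$\frac1{8s}\le|u_1(x,T_*-s)|\le\frac1s$$

at the following points $x$:

- for $d=1$, whenever $\frac12\le|x|\le1$;
- for $d=2$, whenever $x\in[0,\frac1{10}]\times[\frac12,1]$.

In the second case, the numerator of $u_1$ lies in $[0.45,1.06]$, and the denominator $2s(\sqrt2-s)$ lies in $[1.8s,2.9s]$.

For each such $x$, the function $f(s)=u_{\theta,1}(x,T_*-s)$ belongs to $\mathcal N(N,4B)$. Apply Theorem 4.1 with $\beta=1$ and $K=16$, and let $\Theta$ denote the right side of (2). Outside $\mathcal T$ we have $|f-u_1|\ge1/(16s)$. Since $s^{-2}ds=s^{-1}d\mu$, removing a set of logarithmic measure $\Theta$ takes the most from $\int_\eta^{1/2}s^{-2}ds$ when that set is an initial interval. Therefore

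$$\int_\eta^{1/2}|f-u_1|^2\,ds\ge\frac1{256}\Big(\frac{e^{-\Theta}}\eta-2\Big).$$

Integrating over the listed $x$ bounds $\mathcal E$. Using those with $x=-1$, or with $x_1=0$, bounds the boundary term of $\mathcal R$. Thus

$$\min\{\mathcal R,\mathcal E\}\ge c\,\eta^{-1}e^{-\Theta}-C.$$

For (a), choice (i) gives $\Theta\le C3^N\log(N\log B)$.

For (b), constants may depend on $a$ and $L$. We may assume $W\le\Lambda$, and take $N=LW$ and $B=\eta^{-a}$. Then $\Lambda\le\log M\le C\Lambda$ and $\ell\le C\log\Lambda$. The hypothesis forces $\Theta\ge\Lambda/2-C$. Choice (ii) with $\Delta=\Lambda/4$ gives

$$\Lambda/4-C\le(CW)^{2^L-1}\log\Lambda,$$

which is the claim.

For the corollary, bounded risk in (a) forces $C3^N\log(N\log B)\ge\Lambda-O(1)$. We may assume $N\le\log_3\Lambda$. Polynomial weights then give $3^N\ge c_a\Lambda/\log\Lambda$, and the larger weight bound gives $3^N\ge c\Lambda^\gamma$. The upper bound is Theorem 4.3(a) with accuracy $\eta$. ∎

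### A.4 Proof of Theorem 4.3

We have $\|u\|_{C^1(\Omega)}\le C\eta^{-2}$. Subtracting the PDE for $u$ from the residual of $u_\theta$ shows that it suffices to achieve $\|u_\theta-u\|_{C^1}\le c\,\omega^2$ for a small constant $c$.

*Step 1: an exact iteration.* Write $u=p/q$. For $d=1$ take $p=-x/2$ and $q=(1-t)/2$. For $d=2$ take $q=1-2t^2$. In both cases $|p_i|\le3$ and $\eta/2\le q\le1$ on $\Omega$.

Set $X_0=(x,t)$ and $X_1=\Phi_0(X_0)=(\eta p/6,\,q)$. For $k\ge1$, write $X_k=(y_k,q_k)$ and iterate

$$X_{k+1}=\Phi_k(X_k),\qquad\Phi_k(y,q)=m_k(q)\,(y,q),$$

with scalar multipliers $m_k$. The ratio $y_k/q_k$ is preserved, so $6y_k/\eta=u\,q_k$. We will drive $q_k$ to $1$. As long as $0<q_k\le1$, the state $X_k$ lies in $[-1,1]^{d+1}$.

For the first $n_1=\lceil\log_2\Lambda\rceil$ steps, put

$$a_k=\frac{\eta^{2^{1-k}}}{81},\qquad A_k=a_k^{-1/2},\qquad m_k(q)=\frac{1+A_k(1-\tanh A_kq)}2.$$

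Then $q\,m_k(q)=\frac12\big(q+\psi(A_kq)\big)$, where $\psi(v)=v(1-\tanh v)$ lies in $[0,1]$ for $v\ge0$. There are two cases for $q\in[a_k,1]$:

- If $q\ge\sqrt{a_k}$, then $q\,m_k(q)\ge\sqrt{a_k}/2$.
- If $q\le\sqrt{a_k}$, then $q\,m_k(q)\ge\frac12(1-\tanh1)\sqrt{a_k}\ge\sqrt{a_k}/9$.

Since $a_{k+1}=\sqrt{a_k}/9$, induction gives $q_k\in[a_k,1]$. In particular, $w=1-q_{n_1+1}$ lies in $[0,220/221]$.

Let $\Gamma_k\ge1$ bound the first and second derivatives of $\Phi_k$ on $[-2,2]^{d+1}$, and put $\Pi_k=\prod_{j<k}2\Gamma_j$. The chain rule gives $\|DX_k\|\le\Pi_k$. We can take $\Gamma_0\le C$ and $\Gamma_k\le CA_k^3$. Since $\prod_{k\le n_1}A_k\le9^{n_1}/\eta$, we get $\Pi_{n_1+1}\le\eta^{-C}$.

For the next $n_2$ steps take $m_k(q)=2-q$. Each of them squares $1-q_k$ and has $\Gamma_k\le C$. With $n=n_1+n_2+1$ and $J=2^{n_2}$, we obtain $u-6y_n/\eta=u\,w^J$. Its $C^1$ norm is at most $\eta^{-C}Je^{-(J-1)/221}$. This is below $c\,\omega^2/2$ for some $n_2\le C\log\log(1/\omega)$. Also $\Pi_n\le\omega^{-C}$.

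*Step 2: realization by tanh layers.* Write $\phi(v)=\tanh(1+v)$, so that $\phi''(0)\ne0$. For $V\ge1$, Taylor's theorem shows that

$$\frac{\tanh(ha)}h\qquad\text{and}\qquad\frac{\phi(h(a+b))+\phi(-h(a+b))-\phi(h(a-b))-\phi(-h(a-b))}{4h^2\phi''(0)}\tag{5}$$

approximate $a$ and $ab$ on $|a|,|b|\le V$, with $C^1$ error at most $Ch^2V^4$.

Each $\Phi_k$ with $k\ge1$ needs two layers. The first passes on $(y,q)$ and computes $m_k(q)$. The second forms the $d+1$ products, using $4(d+1)\le12$ neurons. The map $\Phi_0$ needs one layer. For $d=2$, it uses five neurons for each $p_i$ and two nonconstant neurons for $t^2$.

Let $\tau$ be any fixed positive power of $\omega$. Taking $h$ to be a sufficiently high power of $\omega$ gives realizations $\widetilde\Phi_k$ whose values and derivatives are within $\tau$ of those of $\Phi_k$ on $[-2,2]^{d+1}$. After consecutive affine maps are merged, all weights are at most $\omega^{-C}$.

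*Step 3: accumulation of errors.* Let $\widetilde X_0=X_0$ and $\widetilde X_{k+1}=\widetilde\Phi_k(\widetilde X_k)$, and assume $\tau\Pi_n\le1$. We claim that

$$|\widetilde X_k-X_k|\le\tau\Pi_k,\qquad\|D\widetilde X_k-DX_k\|\le\tau\Pi_k^2.$$

The first bound keeps $\widetilde X_k$ in $[-2,2]^{d+1}$. At the next step, the two errors are at most

$$\Gamma_k\tau\Pi_k+\tau\le\tau\Pi_{k+1}\qquad\text{and}\qquad(\Gamma_k+\tau)\tau\Pi_k^2+(\tau+\Gamma_k\tau\Pi_k)\Pi_k\le\tau\Pi_{k+1}^2.$$

This proves the claim by induction. With $\tau$ a sufficiently high power of $\omega$, the net $u_\theta=6\widetilde y_n/\eta$ proves (a).

*Step 4: depth three.* For (b), use the single multiplier

$$m_1(q)=\frac\kappa{\log2}\sum_{|j|\le J}e^{j\kappa}\big(1-\tanh(e^{j\kappa}q)\big),$$

with new parameters $J$ and $\kappa\le1$. The function $F(z)=\psi(e^z)$ has integral $\log2$ over $\mathbb R$. Both $F$ and $F'$ are holomorphic and $O(e^{-|\operatorname{Re}z|})$ on $|\operatorname{Im}z|\le1$.

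By Poisson summation, $\kappa\sum_{j\in\mathbb Z}F(z+j\kappa)$ differs from $\log2$ by $O(e^{-1/\kappa})$ in $C^1(\mathbb R)$. For $z=\log q$ with $\eta/2\le q\le1$, truncating to $|j|\le J$ costs $O(e^{-J\kappa}/\eta)$. Hence

$$\|q\,m_1(q)-1\|_{C^1[\eta/2,1]}\le C\eta^{-2}\big(e^{-1/\kappa}+e^{-J\kappa}\big).$$

Choose $1/\kappa$ and $J\kappa$ to be large constant multiples of $\log(1/\omega)$. Then $J\le C\log^2(1/\omega)$ and $\Gamma_1\le\omega^{-C}$. Steps 2 and 3, with $n=2$, give the required net. ∎

### A.5 Proof of Theorem 4.5

Suppose that $\mathcal R(u_\theta)\le K_0/\eta$. Put $H=[-1,1]\times[1,1+1/\eta]$ and $\rho=U_\sigma-UU_x$. A change of variables gives

$$\eta^{-2}\|\rho\|_{L^2(H)}^2+\int_1^{1+1/\eta}\Big[\big(U(-1,\sigma)-\tfrac1\sigma\big)^2+\big(U(1,\sigma)+\tfrac1\sigma\big)^2\Big]d\sigma\le\eta\mathcal R\le K_0.\tag{6}$$

The reflection $u_\theta(x,t)\mapsto-u_\theta(-x,t)$ preserves the class of nets and the risk.

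*Step 1: most lines keep a sign.* Identify the line $x=a-v\sigma$ with the point $(a,v)$. Call it *bad* if $U=v$ somewhere on its intersection with $H$. The set $\mathcal B$ of bad lines is the image of $H$ under

$$(x,\sigma)\mapsto(x+\sigma U,\ U).$$

The Jacobian determinant of this map is exactly $\rho$. The area formula, the Cauchy–Schwarz inequality and (6) give

$$|\mathcal B|\le\|\rho\|_{L^1(H)}\le\sqrt{2K_0\eta}.\tag{7}$$

On every other line, $U-v$ has a constant sign in $H$.

*Step 2: a nonzero profile forces a long tail.* Fix $\sigma_0\ge1$ and $\kappa,\gamma\in(0,1)$. Suppose that $|\{x:U(x,\sigma_0)>\kappa\}|\ge2\gamma$ along a sequence $\eta\to0$. Let $X$ be the part of this set where $1+x\ge\gamma$, so that $|X|\ge\gamma$. In Steps 2 and 3, constants may depend on $K_0,\sigma_0,\kappa,\gamma$.

Put $S=\sigma_0+2/\kappa$ and

$$F=\{\sigma\in[S,\eta^{-1/2}]:U(-1,\sigma)\le\gamma/\sigma\}.$$

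For $(x,\sigma)\in X\times F$, the line through $(x,\sigma_0)$ and $(-1,\sigma)$ has

$$v=\frac{1+x}{\sigma-\sigma_0}\in[\gamma/\sigma,\kappa].$$

Thus $U>v$ at the first point and $U\le v$ at the second, so the line is bad. The map $(x,\sigma)\mapsto(a,v)$ is injective. Its Jacobian has absolute value $(1+x)/(\sigma-\sigma_0)^2\ge\gamma/\sigma^2$. By (7),

$$\gamma^2\int_F\sigma^{-2}d\sigma\le\sqrt{2K_0\eta},\qquad\text{and so}\qquad\mu(F)\le\sqrt{2K_0}/\gamma^2.$$

The set where $|U(-1,\sigma)|>\sigma^{-1/2}$ has logarithmic measure at most $\int U(-1,\sigma)^2d\sigma\le(1+\sqrt{K_0})^2$, by (6). Consequently

$$Y=\{\sigma\in[S,\eta^{-1/2}]:\gamma/\sigma<U(-1,\sigma)\le\sigma^{-1/2}\}$$

fills $[S,\eta^{-1/2}]$ up to logarithmic measure $O(1)$.

*Step 3: the net cannot produce this tail.* Apply Lemma A.2 with $P=3^N$ to $f(s)=u_\theta(-1,1-s)\in\mathcal N(N,4B)$. Express its sets $G$ in the variable $\sigma=s/\eta$, which leaves $\mu$ unchanged.

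If $\mu(G\cap Y)>\ell$, choose $r_G\le\eta^{-1/2}$ with $\mu(G\cap Y\cap(r_G,\infty))=\ell$. Apply (4) with $A=\eta^{-1}r_G^{-1/2}\ge1$. Every $\sigma\in G\cap Y$ with $\sigma\le r_G$ then satisfies $\gamma/\sigma<5r_G^{-1/2}$.

Now pass to the variable $\log\sigma$, and put $C_1=\log(5/\gamma)$. The interval $[\log S,\Lambda/2]$ is covered by an exceptional set of length $2P\ell+O(1)$, together with at most $P$ intervals

$$\big[\tfrac12\log r_G-C_1,\ \log r_G\big].\tag{8}$$

Choose $b=2P\ell+O(1)$ larger than the exceptional length, $\log S$ and $C_1$. Since $\ell\le C\log(N\log B)$, the hypothesis gives

$$8^Pb\le C\,9^P\log\log B=o(\Lambda).$$

For small $\eta$, the $P+1$ intervals $I_j=[8^jb,\,2\cdot8^jb]$, $0\le j\le P$, therefore lie in $[\log S,\Lambda/2]$. Each is longer than the exceptional set, so each meets an interval (8). But if an interval (8) meets some $I_{j'}$ with $j'>j$, its left endpoint is at least $4\cdot8^jb-C_1>2\cdot8^jb$, and it misses $I_j$. So $P$ intervals of the form (8) cannot meet all $P+1$ intervals $I_j$.

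This contradiction, together with the reflection, proves that $U(\cdot,\sigma_0)\to0$ in measure. Fatou's lemma, applied first in $x$ and then in $\sigma$, gives

$$\liminf\eta\mathcal E=\liminf\iint_H\big(U+\tfrac x\sigma\big)^2dx\,d\sigma\ge\int_1^\infty\frac{2\,d\sigma}{3\sigma^2}=\frac23.$$

Since $\eta\|u\|_{L^2(\Omega)}^2\to2/3$, the claim about the relative error follows.

*Step 4: the boundary loss.* Fix new constants $S>1$ and $0<\kappa\le2/S$. Let $E=\{\sigma\in[1,S]:U(-1,\sigma)>\kappa\}$. Consider the lines through $(-1,\sigma)$ with $\sigma\in E$ and $v\in(\kappa/2,\kappa)$. Since $a=-1+v\sigma$, they form a set of measure at least $\kappa^2|E|/4$.

Each of these lines meets $\sigma=1$ at a point $x=a-v\in[-1,1]$. Unless the line is bad, $U(x,1)>\kappa/2$ at that point. Hence

$$\frac{\kappa^2|E|}4\le|\mathcal B|+\frac\kappa2\,\big|\{x:U(x,1)>\kappa/2\}\big|\longrightarrow0.$$

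The left boundary term in (6) therefore has lower limit at least $\int_1^S(1/\sigma-\kappa)_+^2\,d\sigma$. Letting $\kappa\to0$ and then $S\to\infty$ gives the bound $1$. The reflection gives the same bound on the right, so $\liminf\eta\mathcal R\ge2$.

Minimizers exist because the parameter set is compact. Their risk is at most $\mathcal R(0)=2/\eta+O(1)$, so the argument applies to them. This proves (a).

*Step 5: accurate nets of fixed size.* We have

$$\frac1\sigma=\frac1{\log2}\int_0^\infty(1-\tanh\lambda\sigma)\,d\lambda.$$

The integral converges in $L^2(1,\infty)$, because the integrand has norm at most $\lambda^{-1/2}e^{-2\lambda}$. So some finite Riemann sum $g$, independent of $\eta$, satisfies $\|g-1/\sigma\|_{L^2(1,\infty)}\le\gamma/2$.

The function $-x\,\eta^{-1}g((1-t)/\eta)$ has relative error at most $\frac\gamma2\sqrt{1+\eta}$. Replace the product of $x$ and $g$ by (5), with $h$ a sufficiently high power of $\eta$. This gives a net of fixed size, with polynomial weights and relative error at most $\gamma$. If $\eta\mathcal R$ stayed bounded along a sequence of these nets, part (a) would give a relative error of at least $1-o(1)$. This is impossible since $\gamma<1$, and (b) follows. ∎
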